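# Synthetic control without overlap: non-parametric identifiability and sharp sensitivity analysis from rough latent causes

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic control is fitted before an intervention and extrapolated after it. If the latent causes move to states never visited before, and the mechanisms are non-parametric, this extrapolation can be arbitrarily wrong even when every mechanism is invariant. We show that the effect is nevertheless identified, from the post-intervention trajectory alone, when the latent causes fluctuate like a diffusion and the effect accumulates gradually. No overlap, stationarity or pre-intervention period is needed, and completeness is replaced by a condition on observable paths. Twice continuously differentiable mechanisms suffice, and no lower Hölder smoothness does.

We then determine the minimax error from $n$ noisy observations, up to logarithms. For mechanisms of smoothness $s>2$ it is $(\rho+n^{-1/4})^{(s-2)/(s-1)}$. Here $\rho$ measures the influence of latent causes without proxies, and is itself identified up to a constant factor. If all causes have proxies and the mechanisms are independent of a Brownian latent path, the threshold drops to $s>1$ and the rate improves to $n^{-(s-1)/(4s)}$. The upper bounds hold in every latent dimension, and the impossibility results from dimension five on.

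## 1 Introduction

Many interventions are applied once, to a single unit. Synthetic control methods estimate their effect by predicting the untreated outcome of that unit, the target, from unaffected units, the donors (Abadie et al., 2010).

Consider a subscription service that starts a loyalty programme in one country. Subscriber numbers in every country respond to common latent causes, such as incomes, exchange rates and competitors' prices. The analyst learns how the target country relates to the others before the launch, and applies that relation afterwards.

The classical justification is a linear factor model. Zeitler, Vlontzos and Gilligan-Lee (2023) replace it with a non-parametric structural causal model, in which donors are proxies for the latent causes. They argue that invariance of the causal mechanisms makes a single function link donors to target at all times. They also bound the bias from causes without proxies, in the linear case, using the analyst's judgement of how large those causes could be.

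Two problems remain. First, a relation that is the same at all times need not be learnable from the past. Incomes and prices wander, so the states reached after the launch are typically new. Changing the target's mechanism near a new state changes the counterfactual, while leaving the donors and all pre-intervention data untouched. Second, nothing in the data supports the judgement about missing causes.

This paper addresses both by learning the synthetic control *during* the intervention. Over a short time $h$, a diffusive latent cause moves by about $\sqrt h$, while a gradual effect moves by about $h$. Short-run co-movement with the donors therefore reveals the gradient of the untreated mechanism, even under treatment. Invariance says that the untreated outcome changes only through the latent state, so integrating this gradient along the donors' path gives the counterfactual. Short-run movement that the donors fail to explain measures the causes without proxies.

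The gradient is seen only along one rough curve, which may never revisit a point. Whether it can be integrated, and how accurately, is the main question we answer. Our contributions are:

1. We identify the effect without overlap, under an observable condition on the donors (Theorem 3.1).
2. We show that the smoothness threshold for identifiability is exactly two (Theorem 3.2).
3. We give a non-parametric sensitivity bound and an estimator, with matching lower bounds in both the sample size and the strength of the missing causes (Theorem 3.3). The exponent does not deteriorate with dimension.
4. We find the sharp rate when mechanisms are independent of the latent path as well as invariant (Theorem 3.4).

**Paper organisation.** Section 2 reviews related work. Section 3 states and proves the theorems, using four lemmas proved in the appendix. Section 4 gives worked examples.

## 2 Related work

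**Identifiability of synthetic controls.** Identification has been derived from linear factor models (Abadie et al., 2010), aggregation (C. Shi et al., 2022), bridge functions (X. Shi et al., 2021), and reweighting between periods (Qiu et al., 2024). All carry over a relation learned from untreated observations of the target. So do the continuous-time method of Bellot and van der Schaar (2021), and the method of Liu and Xu (2026), which emphasises high frequencies when fitting linear weights. Liu, Tchetgen Tchetgen and Varjão (2024) can use post-intervention data alone, in a linear model with surrogates for the effect. We need neither linearity nor surrogates, but we restrict the regularity of the effect.

**Invariant causal mechanisms.** Zeitler et al. (2023) distinguish mechanisms that are invariant over time from mechanisms that are independent of their inputs. Theorems 3.3 and 3.4 give a version of this distinction quantitative content. Non-parametric cointegration also studies invariant relations between wandering series, but relies on the regressor returning to earlier values (Karlsen et al., 2007). Our latent paths need not return.

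**Sensitivity analysis.** Existing bounds compare unobserved with observed causes (Cinelli and Hazlett, 2020; Zeitler et al., 2023), or later violations with earlier ones (Rambachan and Roth, 2023). Spruk (2026) studies shocks that are silent before treatment and so escape pre-treatment fit. Our sensitivity parameter is measured over the period in which the bias arises.

**Roughness as a source of identification.** Local regression on increments is standard for diffusions (Mykland and Zhang, 2006), as is averaging to remove noise (Jacod et al., 2009). Datta and Stein (2025) characterise when relative roughness identifies a constant slope under confounding. Theorem 3.1 is a short argument in the pathwise calculus of Föllmer (1981), close in spirit to Friz and Shekhar (2013). Our quantitative roughness condition and Lemma A.2 adapt Hairer and Pillai (2013). The lower bounds build a version of Whitney's (1935) function, non-constant on a connected set of critical points, along a Brownian path. Theorem 3.4 uses the forward–backward martingale decomposition of Lyons and Zheng (1988). To our knowledge, the threshold and the rates in Theorems 3.2–3.4 are new.

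## 3 Methods

### 3.1 Non-parametric identifiability from rough latent causes and invariant mechanisms

We keep the division of latent causes made by Zeitler et al. (2023). The causes $u$ affect both donors and target, while the causes $w$ affect only the target.

**Definition 3.1 (Model).** A model consists of a continuous latent path $v_t=(u_t,w_t)\in\mathbb R^d\times\mathbb R^{d'}$ for $t\in[0,1]$, a continuous effect path $\tau_t$ that vanishes up to the intervention date $T_0\in[0,1/2]$, and equations
$$x_t=F(u_t,\epsilon^x_t)\in\mathbb R^N,\qquad y_t(0)=G(v_t,\epsilon^y_t),\qquad y_t=y_t(0)+\tau_t .$$
We observe $(x_t,y_t)$ at the $n$ dates $(i-\frac12)/n$. The errors are mutually independent, identically distributed over dates, and independent of $(v,\tau)$.

Invariance is the statement that $F$ and $G$ do not depend on $t$. Write $f(u)=\mathbb EF(u,\epsilon^x)$ and $g(v)=\mathbb EG(v,\epsilon^y)$. When the noise has bounded variance, local averages of a single trajectory recover the *mean paths*
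$$X_t=f(u_t),\qquad Y_t=g(v_t)+\tau_t$$
as $n\to\infty$. The effect is *identified* if these determine $\tau$. Until Section 3.3 we condition on $(v,\tau)$. The choice of treated unit, the date and the effect may therefore all depend on the latent path.

Let $\sum^t$ denote a sum over the dyadic intervals of length $2^{-m}$ contained in $[0,t]$, with limits taken as $m\to\infty$. On each interval, $\Delta$ is the increment and a superscript $\circ$ is the average of the two endpoint values.

**Definition 3.2 (Rough causes, gradual effects).** The path $v$ is *rough* if $\sum^t\Delta v\Delta v^\top\to\int_0^t\Sigma_r\,dr$ for all $t$, with $\Sigma_r$ positive definite for almost every $r$. The effect is *gradual* if $\sum^1(\Delta\tau)^2\to0$.

Non-degenerate Itô processes with bounded coefficients are almost surely rough, whatever their drift. Continuous effects of bounded variation are gradual. These include monotone effects, and effects that accumulate at any bounded state-dependent rate. A jump at $T_0$ can be read off from $Y$ and removed first.

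For a continuous weight path $\beta:[0,1]\to\mathbb R^N$, define the *residual variation*
$$\mathcal E(\beta)=\lim{\sum}^1\big(\Delta Y-\beta^\circ\cdot\Delta X\big)^2 .$$
It depends only on the mean paths.

**Theorem 3.1.** *Suppose that $v$ is rough, $\tau$ is gradual, and $f,g\in C^2$. If $\mathcal E(\beta)=0$ for some continuous $\beta$, then for all $t$*
$$\tau_t=Y_t-Y_0-\lim{\sum}^t\beta^\circ\cdot\Delta X. \tag{1}$$
*All such models with these mean paths therefore have the same effect, whatever their latent dimensions. A suitable $\beta$ exists whenever $g$ does not depend on $w$ and the Jacobian $Df(u_t)$ has rank $d$ for all $t$.*

**Proof.** Let $P_t$ be the Jacobian of $v\mapsto f(u)$ at $v_t$, and put $\nu_t=\nabla g(v_t)-P_t^\top\beta_t$. Uniformly over the intervals,
$$\Delta Y-\beta^\circ\cdot\Delta X=\nu^\circ\cdot\Delta v+\Delta\tau+o(|\Delta v|).$$
The last two terms have vanishing sums of squares. Approximating the continuous function $\nu$ by step functions gives
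$$\mathcal E(\beta)=\int_0^1\nu_t^\top\Sigma_t\nu_t\,dt. \tag{2}$$
If this is zero, then $\nabla g(v_t)=P_t^\top\beta_t$ for all $t$, by continuity.

For $C^2$ functions the trapezoid rule gives, uniformly,
$$\Delta g(v)=(P^\top\beta)^\circ\cdot\Delta v+o(|\Delta v|^2),\qquad \Delta X=P^\circ\Delta v+o(|\Delta v|^2).$$
Moreover $(P^\top\beta)^\circ-P^{\circ\top}\beta^\circ=\frac14\Delta P^\top\Delta\beta=o(|\Delta v|)$. Hence $\Delta g(v)=\beta^\circ\cdot\Delta X+o(|\Delta v|^2)$. Summing proves (1), because $\sum^1|\Delta v|^2$ is bounded. For the last claim, take $\beta=Df(Df^\top Df)^{-1}\nabla_ug$ along the path. ∎

Neither condition in Definition 3.2 can simply be dropped. If one latent coordinate is time itself, $g$ can absorb any smooth effect. If the effect may be any function of the current state, it cannot be told from $g$ at new states.

The smoothness condition is also needed. For $s>1$, put $k=\lceil s\rceil-1$. Let $\|g\|_s$ be the largest of the supremum norms of the derivatives of orders $1,\dots,k$ and the $(s-k)$-Hölder constants of those of order $k$.

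**Theorem 3.2.** *Let $d\ge5$. For almost every Brownian path $u$ in $\mathbb R^d$, there are a non-decreasing 1-Lipschitz function $\phi$, with $\phi=0$ on $[0,3/4]$ and $\phi_1\ge1/5$, and a function $W$ with $\|W\|_s<\infty$ for every $s\in(1,2)$, such that*
$$W(u_t)=\phi_t\quad\text{for all }t.$$
*Thus $(g+cW,\tau)$ and $(g,\tau+c\phi)$ have the same mean paths for every $c$. The effect is not identified at any smoothness below two, even if $u$ is observed exactly.*

**Proof.** Lemma A.4 provides $\phi$ and spline sums $W_m$ with $W_m(u_t)\to\phi_t$. By part (i) of that lemma, $\|W_l-W_{l-1}\|_s\le C(l+1)^42^{l(s-2)}$. This is summable for $s<2$, as are the supremum norms. Take $W=\lim W_m$. ∎

### 3.2 Sensitivity analysis and minimax error when some causes have no proxies

We now allow $g$ to depend on $w$, and we keep $n$ finite. This requires a quantitative form of roughness. Write $\operatorname{osc}_I$ for the maximum minus the minimum over $I$.

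**Definition 3.3 (Diffusive path).** The path $v$ is *$K$-diffusive* if, for every unit vector $e$ and every interval $I$ of length at least $1/n$,
$$K^{-1}|I|^{1/2}\le\operatorname{osc}_I(e\cdot v)\le K|I|^{1/2}.$$

By Lemma A.1, uniformly elliptic Itô processes with bounded coefficients satisfy this with $K=C\sqrt{\log n}$, with probability tending to one.

**Definition 3.4 (Model class).** Fix $s$, $N\ge d$, $d'$ and $M\ge2$. For $K\ge2$ and $\rho\in[0,1]$, let $\mathcal M_n(K,\rho)$ contain the models in which:

1. $\|f\|_s,\|g\|_s\le M$, and the $d$ singular values of $Df$ are everywhere at least $1/M$;
2. in every latent state, the centred outcomes are $M$-sub-Gaussian;
3. $\tau$ is $M$-Lipschitz;
4. $v$ is $K$-diffusive;
5. $\int_0^1|\nabla_wg(v_t)|^2dt\le\rho^2$.

The sensitivity parameter $\rho$ need not be guessed. Suppose $v$ is rough with $M^{-1}I\preceq\Sigma_t\preceq MI$, and let $\mathcal E_*=\inf_\beta\mathcal E(\beta)$. In (2), the $w$-component of $\nu$ is always $\nabla_wg$, and some $\beta$ removes the $u$-component. Therefore
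$$M^{-1}\mathcal E_*\le\int_0^1|\nabla_wg(v_t)|^2dt\le M\mathcal E_*. \tag{3}$$

**Theorem 3.3.** *Let $s>2$. There is a constant $C$, depending only on $s,M,N,d,d'$, with the following properties.*

*(a) For all $n\ge3$, $K$ and $\rho$, there is an estimator such that, for every $t$,*
$$\sup_{\mathcal M_n(K,\rho)}\mathbb E|\hat\tau_t-\tau_t|\le(K\log n)^C\,(\rho+n^{-1/4})^{\frac{s-2}{s-1}}.$$

*(b) Suppose $d\ge5$, $K\ge\log n$, and either $d'\ge1$ or $\rho=0$. For all large $n$, uniformly in $\rho$, every estimator satisfies*
$$\sup_{\mathcal M_n(K,\rho)}\mathbb E|\hat\tau_1-\tau_1|\ge(\log n)^{-C}\,(\rho+n^{-1/4})^{\frac{s-2}{s-1}}.$$

Part (a) allows $T_0=0$, and part (b) allows $T_0=1/2$. A pre-intervention period therefore does not improve the rate. Applying (a) to noise-free data with $n\approx\rho^{-4}$, and using (3), bounds the ambiguity left by the mean paths by $\mathcal E_*^{(s-2)/(2s-2)}$, up to the same kind of factor.

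**The estimator.** Choose a scale $L$ and an integer $q\ge3$.

Assign dates to folds $0,\dots,q+1$ by repeating the pattern $0,1,\dots,q+1,q+1,\dots,1,0$. A *cell* consists of $\lceil\sqrt n\rceil$ repetitions, so its length is $\delta\asymp n^{-1/2}$. A *block* consists of $J=\lceil L^2/\delta\rceil$ cells. Leftover cells join the last block, and a final incomplete cell is dropped. Put $\kappa=\sqrt\delta/L$, so that $J\asymp\kappa^{-2}$.

Within a block, let $\bar y_j$ be the target's average over cell $j$, and $\bar x_j^r$ the donors' average over fold $r$ of that cell. Let $\hat c$ be the donors' average over fold 0 of the block. From now on, $\Delta$ is the difference between cells $j$ and $j-1$. For a set $S$ of $d$ donors, define
$$\Phi(x)=\Big(\big((x-\hat c)_S/L\big)^\alpha\Big)_{1\le|\alpha|\le k},\qquad a_j^r=\Delta\Phi(\bar x^r_j),\qquad\hat\Gamma=\sum_ja_j^1a_j^{2\top}.$$
Choose $S$ to maximise the smallest singular value of $\hat\Gamma$, breaking ties in a fixed order. Starting from $\theta_2=0$, compute
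$$\theta_r=\theta_{r-1}+\hat\Gamma^{-1}\sum_ja_j^1\big(\Delta\bar y_j-a_j^r\cdot\theta_{r-1}\big),\qquad r=3,\dots,q,$$
using a pseudo-inverse if necessary. This regresses changes in the target on changes in polynomials of the donors, with fold 1 as an instrument. The cumulative residual is
$$Z_j=\bar y_j-\bar y_1-\theta_q\cdot\big(\Phi(\bar x_j^{q+1})-\Phi(\bar x_1^{q+1})\big).$$
To obtain $\hat\tau_t$, add $Z_j$ for the cell nearest $t$ to the final residuals of all earlier blocks, and truncate to $[-M,M]$.

Below, $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le(K\log n)^Cb$. In the lower bounds, $K$ is replaced by $\log n$ in this notation.

**Proof of (a).** Take $L=(\rho+n^{-1/4})^{1/(s-1)}$ and $q=3+\lceil1/(s-2)\rceil$. The claimed rate is $L^{s-2}$, and both $\kappa$ and $\rho/L$ are $\lesssim L^{s-2}$. If $L$ or $\kappa$ is too large for Lemma A.3 to apply, then $L^{s-2}\gtrsim1$ and the estimator $0$ suffices.

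Otherwise, the events of Lemma A.3 hold in all blocks with probability at least $1-1/n$. Their failure contributes at most $2M/n$ to the risk. The changes of $\tau$ missed between blocks and at the ends total $\tilde O(\delta/L^2)=\tilde O(\kappa^2)$.

There are at most $L^{-2}$ blocks. With $\eta_I=L^s+L\rho_I$ as in the lemma, we have $\sum_IL^2\rho_I^2\le\rho^2$. Cauchy–Schwarz gives $\sum_I\eta_I\le L^{s-2}+\rho/L$.

Given folds 0, 1 and 2 of the donors, the block errors are independent. By Lemma A.3, their sum has conditional mean
$$\lesssim\sum_I\eta_I+\kappa+\kappa^{q-2}/L$$
and conditional standard deviation $\lesssim\sum_I\eta_I+\kappa$. Since $(q-3)(s-2)\ge1$, every term is $\lesssim L^{s-2}$. ∎

**Proof of (b).** Use $f(u)=(u,0)$ and standard Gaussian noise. By Lemma A.1 and the Borel–Cantelli lemma, we can fix a Brownian path $(u,w)$ that is $K_0$-diffusive for all large $n$, with $K_0=C\sqrt{\log n}$, and for which Lemma A.4 holds.

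Let $\ell=2^{-m}$ with $m\le C\log n$, and put $\omega_t=W_m(u_t)-\phi_t$. For $|I|\ge1/n$,
$$\operatorname{osc}_I\omega\lesssim\ell\,|I|^{1/2}. \tag{4}$$
When $|I|^{1/2}\log n\le\ell$, this follows from Lemma A.4(iii) and the Lipschitz property of $\phi$. Otherwise it follows from Lemma A.4(ii).

Choose $m$ so that $\ell\le\max(\rho,n^{-1/4})^{1/(s-1)}<2\ell$. Set $A=\ell^{s-2}(\log n)^{-C_1}$ with $C_1$ large. Then $\|AW_m\|_s\le1$ by Lemma A.4(i), and
$$A\ell\le\max(\rho,n^{-1/4})(\log n)^{-C_1}.$$

*Case $\rho>n^{-1/4}$.* The first model has latent path $(u,w)$, mechanism $g=\rho w^{(1)}$ and effect $A\phi$, where $w^{(1)}$ is the first coordinate of $w$. The second replaces the path $w^{(1)}$ by $w^{(1)}-A\omega/\rho$, and has mechanism $g=\rho w^{(1)}+AW_m(u)$ and effect $0$. By (4), its latent path is $2K_0$-diffusive. Both models lie in the class and generate the same data distribution. Their effects at time 1 differ by at least $A/5$.

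*Case $\rho\le n^{-1/4}$.* For large $n$, Lemma A.4(iv) gives $\omega=0$ on $[0,5/8]$. Extend it by zero to negative times, and let $\tilde\omega_t$ be its average over $[t-n^{-1/2},t]$. By (4), $|\tilde\omega-\omega|\lesssim\ell n^{-1/4}$, and $\tilde\omega$ has Lipschitz constant $\lesssim\ell n^{1/4}$. So $\tau^*=A(\phi+\tilde\omega)$ is 2-Lipschitz, vanishes on $[0,1/2]$, and satisfies
$$\tau_1^*\ge A/6,\qquad\sup_t|\tau^*_t-AW_m(u_t)|=o(n^{-1/2}). \tag{5}$$
The models $(g,\tau)=(0,\tau^*)$ and $(AW_m,0)$ therefore have Kullback–Leibler divergence $o(1)$.

In either case, Le Cam's two-point argument gives risk at least a constant times $A$. ∎

### 3.3 Bounding the error when mechanisms are also independent of the latent path

The mechanisms in these counterexamples are tailored to the realised latent path. Invariance permits this, as does arbitrary selection of the treated unit. We now fix the mechanisms before the path is drawn.

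**Theorem 3.4.** *Let $s>1$ and $d'=0$. Fix a process $du_t=b_t\,dt+dB_t$, where $B$ is Brownian motion, $b$ is bounded and adapted, and $u_0$ has a density. Take suprema over non-random mechanisms and over effects, which may be any measurable functions of the whole path $u$, satisfying conditions 1–3 of Definition 3.4. Put $r_n=n^{-(s-1)/(4s)}$. For some constant $C$:*

*(a) The estimator with $L=n^{-1/(4s)}$ and $q=3$ satisfies, for every $t$,*
$$\sup\mathbb P\big(|\hat\tau_t-\tau_t|>(\log n)^Cr_n\big)\to0.$$

*(b) If $d\ge5$, then for all large $n$ every estimator satisfies*
$$\sup\mathbb P\big(|\hat\tau_1-\tau_1|>(\log n)^{-C}r_n\big)\ge1/4.$$

**Proof of (a).** Consider the stationary solution of $du=-u(1+|u|^2)^{-1/2}dt+dB$. It is a gradient diffusion, and hence reversible. By Girsanov's theorem, the law of our process is absolutely continuous with respect to its law. The density depends on neither $n$ nor the mechanisms, so it suffices to treat this reversible diffusion.

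Take $K=\log n$, and note that $\kappa\asymp L^{s-1}=r_n$. By Lemmas A.1 and A.3, all the events $\Omega_I$ hold with probability tending to one. The residuals are linear in $y=y(0)+\tau$. By Lemma A.3(c), the part coming from $\tau$ sums to $\tau_t$ with error $\lesssim\kappa$ in conditional $L^2$. It remains to bound the part coming from $y(0)$.

Let $V_i$ be the final residual of block $i$ computed from $y(0)$, multiplied by the indicator of that block's event. Lemma A.3(a) gives $\|V_i\|_{L^2}\lesssim L^s$. The block containing $t$ contributes one term of this size. The earlier blocks all have equal length.

Reverse time within a block. The folds and $\hat c$ are preserved, while the differences $a_j^r$ and $\Delta\bar y_j$ are reversed in order and sign. So $\hat\Gamma$, $S$ and every $\theta_r$ are unchanged, and $V_i$ changes sign. By reversibility and invariance of the mechanisms, the reversed block has the same law as the original.

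Let $U_{i-1}$ and $U_i$ be the latent states at the two ends of block $i$. If $\mathbb E[V_i\mid U_{i-1}]=\psi(U_{i-1})$, it follows that $\mathbb E[V_i\mid U_i]=-\psi(U_i)$. Now write
$$2V_i=\big(V_i-\psi(U_{i-1})\big)+\big(V_i+\psi(U_i)\big)+\big(\psi(U_{i-1})-\psi(U_i)\big).$$
By the Markov property, the first terms are martingale differences forward in time, and the second are martingale differences backward in time. The third terms telescope. A sum over at most $L^{-2}$ blocks therefore has $L^2$ norm $\lesssim L^{s-1}=r_n$. Markov's inequality completes the proof. ∎

**Proof of (b).** Again use $f(u)=(u,0)$ and Gaussian noise. Take $\ell=2^{-m}\asymp n^{-1/(4s)}$ and $A=\ell^{s-1}(\log n)^{-C_1}$ with $C_1$ large. By Girsanov's theorem, Lemma A.4 applies to almost every path. With probability tending to one, $u$ is $\log n$-diffusive and the constant $C_u$ of that lemma is at most $\log n$. On this event define $\tau^*$ as in the preceding lower bound, so that (5) holds. Otherwise set $\tau^*=0$.

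Draw a mechanism independently of $u$, using the splines of Lemma A.4:
$$g=\frac1{C(m+1)}\sum_{l\le m}\sum_{z\in\mathbb Z^d}2^{-ls}\xi_{l,z}\chi_{l,z}.$$
The $\xi_{l,z}$ are independent, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. For a suitable $C$, we always have $\|g\|_s\le1$. We compare the hypotheses $\tau=0$ and $\tau=\tau^*$ under this prior.

Fix $u$ in the event above. By (5), the second hypothesis is within total variation $o(1)$ of having mechanism $g+AW_m$ and no effect. Adding $AW_m$ shifts $\xi_{l,z}$ by $\tilde O(A2^{l(s-2)})$, and only for splines that meet the path. Cutting time into $4^l$ intervals shows that there are $\tilde O(4^l)$ of these at level $l$.

The square root of the prior density has a square-integrable derivative. A shift by $h$ therefore costs at most $Ch^2$ in squared Hellinger distance. The total cost is
$$\lesssim A^2\sum_{l\le m}4^l\,4^{l(s-2)}\lesssim A^2\ell^{-2(s-1)},$$
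which is $o(1)$ for large $C_1$. The two joint laws of path and data are thus at total variation distance $o(1)$, while the effects differ by at least $A/6$. Under one of them, any estimator errs by at least $A/12$ with probability at least $\frac12-o(1)$. The same then holds for some fixed $g$. ∎

## 4 Examples

These examples are exact calculations. In each, the latent path is standard Brownian motion and $f(u)=u$.

**Pre-intervention fitting fails.** For $d\ge2$, the state $u_1$ is almost surely at a positive distance from the pre-intervention path. Add to $g$ a smooth bump around $u_1$. The counterfactual at time 1 changes by the height of the bump, but no synthetic control fitted before $T_0$ changes. Formula (1) remains exact.

**Updating weights from the past also fails.** Let $g(u)=|u|^2$ and $\tau=0$, so that $\beta_t=2u_t$. Using the correct weights from the start of each interval leaves the residual $\Delta Y-2u\cdot\Delta u=|\Delta u|^2$. These residuals add up to a spurious effect of $d\cdot t$. The two-sided weights in (1) leave no residual.

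**The linear model.** Let $g=\alpha\cdot u+\gamma\cdot w$. The weights $\beta=\alpha$ minimise (2), and the right side of (1) then has bias $\gamma\cdot(w_t-w_0)$. This is a coefficient times a shift, as in Zeitler et al. (2023). They calibrate the missing coefficients against the observed ones. Here their size is measured: $|\gamma|=\mathcal E_*^{1/2}$.

## 5 Conclusion

Invariant mechanisms identify a gradual effect even when the latent causes never revisit a state, provided those causes are rough. The fluctuations that identify the effect also measure the influence of causes without proxies. We found the smoothness threshold for identifiability, the sharp dependence of the error on that influence and on the sample size, and the gain from independence of the mechanisms.

The results require frequent observations, an effect smoother than the latent causes, and roughness in every latent direction. The estimator takes $s$, $d$ and $\rho$ as inputs, and we have not tested it on data. Adapting to these quantities, and finding the sharp rates in latent dimensions up to four, remain open.

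## Appendix A Technical lemmas for the proofs

**Lemma A.1 (Diffusions are diffusive).** *Let $dv=b\,dt+\sigma\,dB$ with adapted coefficients, $|b|\le M$ and $M^{-1}I\preceq\sigma\sigma^\top\preceq MI$. For large $n$, the path is $C\sqrt{\log n}$-diffusive with probability at least $1-n^{-2}$.*

**Proof.** Up to constants, it suffices to treat the $O(n^2)$ intervals with endpoints in $\frac1{4n}\mathbb Z$. The upper bound follows from the exponential martingale inequality and a union bound.

For the lower bound, fix $e$ and cut $I$ into $\lceil C\log n\rceil$ pieces of length $h$. Given the past, the increment of $e\cdot v$ over a piece has second moment at least $ch$ and fourth moment $O(h^2)$. By the Paley–Zygmund inequality, its modulus exceeds $c'\sqrt h$ with probability bounded below. The probability that this fails on every piece is an arbitrarily large negative power of $n$, if $C$ is large. Take a union bound over the intervals and over a $1/n$-net of directions. The upper bound extends the result to all $e$. ∎

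In the next two lemmas, $I$ is a block, $v_*=(u_*,w_*)$ is the latent state at its midpoint, and $z_t=(v_t-v_*)/L$. We assume $L,\kappa\le(K\log n)^{-C_0}$ for a sufficiently large constant $C_0$. The exponents hidden in $\lesssim$ do not depend on $C_0$. Fixed positive powers of $L$ and $\kappa$ are therefore negligible beside quantities that are $\gtrsim1$.

**Lemma A.2 (Polynomials are visible along the path).** *Let $v$ be $K$-diffusive on $I$. Let $p$ be a polynomial of degree at most $k$ whose largest coefficient has modulus one. Then $|p(z_t)|\gtrsim1$ on a subinterval of length $\gtrsim L^2$.*

**Proof.** We have $|z_t|\lesssim1$, and all derivatives of $p$ are $\tilde O(1)$ on a ball containing this path. Some derivative of $p$, possibly of order zero, has modulus at least one at $z=0$.

Suppose a derivative $\tilde p$ of $p$ satisfies $|\nabla\tilde p(z_t)|\gtrsim1$ at some time. On a subinterval of length $hL^2$ containing $t$, Taylor's theorem and Definition 3.3 give
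$$\operatorname{osc}\tilde p(z)\ge K^{-1}|\nabla\tilde p(z_t)|\sqrt h-\tilde O(h).$$
Taking $h$ to be a suitable negative power of $K\log n$ yields $\sup_I|\tilde p(z)|\gtrsim1$. After at most $k$ such steps, $\sup_I|p(z)|\gtrsim1$. By the upper bound in Definition 3.3, half of this value persists on a subinterval of length $\gtrsim L^2$. ∎

**Lemma A.3 (One block).** *Let $s>1$, and assume conditions 1–3 of Definition 3.4. Let $\rho_I^2$ be the average of $|\nabla_wg(v_t)|^2$ over $I$. With bars denoting cell averages, put*
$$\eta_I=L^s+L\rho_I,\qquad\mathrm{err}_j=Z_j-(\bar\tau_j-\bar\tau_1).$$
*There is an event $\Omega_I$, determined by the latent path and donor folds 0, 1, 2 in $I$, and unchanged by reversing the block. It has conditional probability at least $1-n^{-2}$ whenever $v$ is $K$-diffusive on $I$. Let $\mathbb E'$ and $\|\cdot\|'$ be the expectation and $L^2$ norm given $(v,\tau)$ and those folds. On $\Omega_I$, for every $j$:*

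*(a) $\|\mathrm{err}_j\|'\lesssim\eta_I+\kappa L$;*

*(b) $|\mathbb E'\mathrm{err}_j|\lesssim\eta_I+\kappa L^2+\kappa^{q-2}L$;*

*(c) if $y$ is replaced by $\tau$, then $\|\mathrm{err}_j\|'\lesssim\kappa L^2$.*

**Proof.** The random remainders below are polynomials of bounded degree in sub-Gaussian variables. Their bounds hold both in $L^2$ and with probability at least $1-n^{-10}$.

*Step 1: donor noise.* Assume that $v$ is $K$-diffusive on $I$ and that $|\hat c-f(u_*)|\lesssim L$. The latter holds with the required probability. Condition on fold 0.

Let $\bar X_j$ be the cell average of $f(u_t)$. Put $a_j=\Delta\Phi(\bar X_j)=\tilde O(\kappa)$ and $\Gamma=\sum_ja_ja_j^\top$. Over one repetition of the fold pattern, $f(u_t)$ moves by $\tilde O(n^{-1/2})$. Hence $\bar x_j^r$ equals $\bar X_j+\tilde O(\delta)$ plus centred noise of scale $\sqrt\delta$. Taylor's theorem gives
$$\Phi(\bar x_j^r)=\Phi(\bar X_j)+\xi_j^r+\tilde O(\kappa^2),$$
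where $\xi_j^r$ is the term linear in the noise. The $\xi^r_j$ are independent, centred and sub-Gaussian of scale $\tilde O(\kappa)$.

A sum of the $\Delta\xi_j^r$ against fixed coefficients of size $\tilde O(\kappa)$ is $\tilde O(\sqrt J\kappa^2)=\tilde O(\kappa)$, by summation by parts. The remainders contribute $\tilde O(J\kappa^3)=\tilde O(\kappa)$. Apply this first to fold 1, and then to a fold $r\ge2$ given fold 1. For every $S$,
$$a_j^1=\tilde O(\kappa),\qquad\sum_ja_j^1a_j^\top=\Gamma+\tilde O(\kappa),\qquad\sum_ja_j^1a_j^{r\top}=\Gamma+\tilde O(\kappa). \tag{6}$$
Let $\Omega_I$ be the event that the two initial assumptions hold, together with (6) for $r=2$ and all $S$. Each of these conditions is unchanged by reversal.

*Step 2: the regression is well conditioned.* Let $A=Df_S(u_*)$ and $\gamma=\min(1,s-1)$. A superscript $u$ denotes the first $d$ coordinates. For some $c'=\tilde O(1)$,
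$$(\bar X_j-\hat c)_S/L=A\bar z_j^u+c'+\tilde O(L^\gamma),\qquad(\Delta\bar X_j)_S/L=A\Delta\bar z_j^u+\tilde O(\kappa L^\gamma).$$
For a unit vector $\lambda$, put $p(z)=\sum_\alpha\lambda_\alpha(Az^u+c')^\alpha$. Then
$$\lambda\cdot a_j=\nabla p(\bar z_j)\cdot\Delta\bar z_j+\tilde O(\kappa^2+\kappa L^\gamma). \tag{7}$$

Suppose $\sigma_{\min}(A)\gtrsim1$. Inverting the affine substitution shows that some coefficient of $\nabla p$ is $\gtrsim1$. By Lemma A.2, $|\nabla p(z_t)|\gtrsim1$ on $\gtrsim J$ consecutive cells. Divide these into runs of $\lceil16K^4\rceil$ cells.

Within a run, $\nabla p$ is constant up to $\tilde O(\kappa)$. In its direction, $z$ oscillates by at least $4K\kappa$ over the run and by at most $K\kappa$ over a cell. Two cell averages therefore differ by at least $2K\kappa$, and two adjacent ones by $\gtrsim\kappa$. By (7), each run contains a $j$ with $|\lambda\cdot a_j|\gtrsim\kappa$. Thus $\lambda^\top\Gamma\lambda\gtrsim J\kappa^2\gtrsim1$.

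By the Cauchy–Binet formula, some $S$ has $\sigma_{\min}(A)\gtrsim1$. By (6), the selected $S$ therefore has $\sigma_{\min}(\hat\Gamma)\gtrsim1$ and $\sigma_{\min}(\Gamma)\gtrsim1$. For $\lambda$ supported on the linear monomials, $\lambda^\top\Gamma\lambda\lesssim(|A^\top\lambda|+L^\gamma)^2$. So the selected $S$ also has $\sigma_{\min}(A)\gtrsim1$.

*Step 3: a local synthetic control.* Work on a ball of radius $\tilde O(L)$ around $v_*$ containing the path. Let $T$ be the degree-$k$ Taylor polynomial of $g$ at $v_*$. On this ball, $\nabla(g-T)=\tilde O(L^{s-1})$.

The root mean square of $\nabla_wT(v_t)$ over $I$ is thus $\lesssim\rho_I+L^{s-1}=\eta_I/L$. By Lemma A.2, every coefficient of $z\mapsto\nabla_wT(v_*+Lz)$ satisfies the same bound. Integrating in $w$ shows that the full gradient of $T(u,w)-T(u,w_*)$ is $\tilde O(\eta_I/L)$ on the ball.

Since $\|A^{-1}\|\lesssim1$, we can invert the Taylor polynomial of $f_S$ up to degree $k$. This gives a polynomial $P$ of degree at most $k$, with non-constant coefficients $\tilde O(1)$, such that
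$$T(u,w_*)-P\big(f_S(u)-f_S(u_*)\big)$$
vanishes to order $k$ at $u_*$. This difference has local $C^s$ norm $\tilde O(1)$, so its gradient is $\tilde O(L^{s-1})$ on the ball. Recentring $P$ at $\hat c$ yields
$$g(v)=\theta\cdot\Phi(f(u))+R(v),\qquad|\theta_\alpha|\lesssim L^{|\alpha|},\qquad|\nabla R|\lesssim\eta_I/L.$$
The vector $\theta$ is fixed under $\mathbb E'$.

As a polynomial in $x-\hat c$, the function $\theta\cdot\Phi$ has coefficients $\tilde O(1)$. Expanding it to second order within a cell gives, for $r\ge3$,
$$\bar y_j-\theta\cdot\Phi(\bar x_j^r)=\bar\tau_j+\bar R_j+\zeta_j^r+\tilde O(\delta). \tag{8}$$
Here $\zeta_j^r$ is the averaged target noise minus $\theta\cdot\xi_j^r$. It is centred, independent over $j$, and of scale $\tilde O(\kappa L)$. Also,
$$\Delta\bar\tau_j=\tilde O(\delta),\qquad\Delta\bar R_j=\tilde O(\kappa\eta_I),\qquad\bar R_j-\bar R_1=\tilde O(\eta_I).$$

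*Step 4: the iteration.* We have $\theta_r-\theta=H_r(\theta_{r-1}-\theta)+h_r$, where
$$H_r=\mathrm{Id}-\hat\Gamma^{-1}\sum_ja_j^1a_j^{r\top},\qquad h_r=\hat\Gamma^{-1}\sum_ja_j^1(\Delta\bar y_j-a_j^r\cdot\theta).$$
By (6), $\|H_r\|'\lesssim\kappa$. Now substitute (8) into $h_r$. The function $R$ contributes $\tilde O(J\kappa^2\eta_I)=\tilde O(\eta_I)$. The effect and the remainder contribute $\tilde O(J\kappa\delta)=\tilde O(\kappa L^2)$. The noise contributes a centred term of size $\tilde O(\sqrt J\kappa^2L)=\tilde O(\kappa L)$.

Under $\mathbb E'$, the matrix $H_r$ depends only on fold $r$, so it is independent of $\theta_{r-1}$. Starting from $|\theta_2-\theta|\lesssim L$, we obtain
$$\|\theta_q-\theta\|'\lesssim\eta_I+\kappa L,\qquad|\mathbb E'(\theta_q-\theta)|\lesssim\eta_I+\kappa L^2+\kappa^{q-2}L.$$
Finally, (8) with $r=q+1$ gives
$$\mathrm{err}_j=\bar R_j-\bar R_1+\zeta_j^{q+1}-\zeta_1^{q+1}+\tilde O(\delta)-(\theta_q-\theta)\cdot\big(\Phi(\bar x_j^{q+1})-\Phi(\bar x_1^{q+1})\big).$$
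The last factor is $\tilde O(1)$ and independent of $\theta_q$. This proves (a) and (b). For (c), repeat this step with $\theta=0$, $R=0$ and $\zeta=0$. ∎

For the last lemma, let $\chi$ be a tensor-product cardinal B-spline on $\mathbb R^d$ of degree greater than $\max(s,2)$, and put $\chi_{l,z}(x)=\chi(2^lx-z)$ for $z\in\mathbb Z^d$. We use its standard properties. At each level, the $\chi_{l,z}$ form a non-negative partition of unity with bounded overlap. Their supports have diameter $C2^{-l}$, and $\|\chi_{l,z}\|_s\le C2^{ls}$. They satisfy a refinement identity
$$\chi_{l-1,z'}=\sum_z\pi_{z-2z'}\chi_{l,z},\qquad\pi\ge0,\qquad\sum_{z'}\pi_{z-2z'}=1.$$

**Lemma A.4 (A mechanism that imitates a trend).** *Let $d\ge5$. For almost every Brownian path $u$, there are a function $\phi$ as in Theorem 3.2, a finite constant $C_u$, and functions $W_m=\sum_{l\le m}\sum_zc_{l,z}\chi_{l,z}$ with the following properties, where $\mu_l=C_u(l+1)^4$ and $\ell=2^{-m}$:*

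*(i) $|c_{l,z}|\le\mu_l4^{-l}$, and $c_{l,z}=0$ unless the support of $\chi_{l,z}$ meets the path;*

*(ii) $|W_m(u_t)-\phi_t|\le\mu_m\ell^2$;*

*(iii) $|W_m(u_t)-W_m(u_{t'})|\le\mu_m\ell\,|u_t-u_{t'}|$ whenever $|u_t-u_{t'}|\le\ell$;*

*(iv) $W_m(u_t)=0$ for $t\le3/4-\mu_m\ell^2$.*

**Proof.** *Step 1: most times separate past from future.* Let $B,B'$ be independent Brownian motions from the origin, and let $\varepsilon\le1/4$. We claim that
$$\mathbb P\big(|B_a-B'_b|\le\varepsilon\text{ for some }a,b\in[0,1]\text{ with }a+b\ge\tfrac12\big)\le C\varepsilon^{d-4}\le C\varepsilon. \tag{9}$$
Cover these pairs by $O(\varepsilon^{-4})$ squares of side $\varepsilon^2$. At the lower corner of a square, $B_a-B'_b$ is Gaussian with variance at least $1/4$ per coordinate, so it has a bounded density. It is independent of the oscillations over the square, whose $d$-th moments are $O(\varepsilon^d)$. Each square therefore contributes $O(\varepsilon^d)$, which proves (9).

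Call a time $t$ *separating* if, for every $i\ge0$,
$$|u_a-u_b|\ge\varepsilon(i+1)^{-2}2^{-i/2}\quad\text{whenever }a\le t\le b\text{ and }2^{-i-1}<b-a\le2^{-i}.$$
By (9), scaling and a sum over $i$, a fixed $t$ fails to be separating with probability at most $C\varepsilon$. The separating set grows as $\varepsilon$ decreases. By Fubini's theorem, almost surely its complement has measure at most $1/20$ for some dyadic $\varepsilon$. Fix the largest such $\varepsilon\le1/4$.

Let $\phi_t$ be the measure of the separating times in $[3/4,t]$, with $\phi_t=0$ for $t\le3/4$. It has the properties stated in Theorem 3.2. For any fixed $C$, we can choose $C_u$ so that
$$|u_t-u_{t'}|\le C2^{-l}\quad\Longrightarrow\quad\phi_t=\phi_{t'}\ \text{ or }\ |t-t'|\le\mu_l4^{-l}. \tag{10}$$
Indeed, if $\phi_t\ne\phi_{t'}$, a separating time lies between $t$ and $t'$. Let $2^{-i-1}<|t-t'|\le2^{-i}$. Either $i\ge2l$, or separation gives $2^{-i}\le C^2\varepsilon^{-2}(2l+1)^44^{-l}$. In both alternatives of (10), $|\phi_t-\phi_{t'}|\le\mu_l4^{-l}$.

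*Step 2: extension from the path to space.* Let $\mathcal Z_l$ index the level-$l$ splines whose support meets the path. For $z\in\mathcal Z_l$, let $\phi_{l,z}$ be the value of $\phi$ at the first visit to that support. Define
$$c_{0,z}=\phi_{0,z},\qquad c_{l,z}=\phi_{l,z}-\sum_{z'}\pi_{z-2z'}\phi_{l-1,z'}\quad(l\ge1),$$
and set all other coefficients to zero. If $\pi_{z-2z'}>0$, the support of $\chi_{l-1,z'}$ contains that of $\chi_{l,z}$. So the coefficients are well defined, and (10) gives (i).

By induction and the refinement identity,
$$W_m(u_t)=\sum_{z\in\mathcal Z_m}\phi_{m,z}\chi_{m,z}(u_t).$$
This is an average of values of $\phi$ taken at times when the path is within $C\ell$ of $u_t$. Hence (10) gives (ii) and (iv). Finally,
$$W_m(u_t)-W_m(u_{t'})=\sum_{z\in\mathcal Z_m}(\phi_{m,z}-\phi_t)\big(\chi_{m,z}(u_t)-\chi_{m,z}(u_{t'})\big).$$
When $|u_t-u_{t'}|\le\ell$, this sum has a bounded number of non-zero terms, each at most $\mu_m\ell^2\cdot C\ell^{-1}|u_t-u_{t'}|$. Enlarging $C_u$ gives (iii). ∎
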